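# Gaussians on Riemannian manifolds as averages of balls

Claude

*Autonomous unpublished manuscript*

**Abstract** Ye and Zhou proved that Gaussian convolution on a compact submanifold of $\mathbb R^n$ approximates Lipschitz $s$ functions uniformly with order $O(\sigma^s)$. We give a short, self-contained proof. A Gaussian is an average of indicator functions of balls, and in a fixed graph chart a small ball lies between two nearly equal ellipsoids. The argument uses no geodesics, moving frames, tail estimates or comparison of exponentials. The same averaging gives an elementary proof of their learning rate for Gaussians with flexible variances, including the sample error bound that they quote from elsewhere.

**Keywords** Gaussian kernels · Approximation · Riemannian manifolds · Layer-cake formula · Multi-kernel regularization

**Mathematics Subject Classifications** 41A25 · 68T05 · 62G08

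## 1 Introduction and main results

When data lie on a low-dimensional manifold in a large Euclidean space, one expects the performance of a Gaussian kernel method to be governed by the dimension of the manifold. An early result of this kind is the approximation theorem of Ye and Zhou [16]. This paper proves that theorem, and its application to regression, by simpler means.

Throughout, $X$ is a connected compact $C^\infty$ embedded submanifold of $\mathbb R^n$, of dimension $d\ge1$ and without boundary. The induced Riemannian structure gives the distance $d_X$ and the volume measure $V$. With $\|\cdot\|$ the Euclidean norm and $\sigma>0$, put
$$K_\sigma(x,x')=\exp\Big\{-\frac{\|x-x'\|^2}{2\sigma^2}\Big\},\qquad I_\sigma(f)(x)=\frac1{(\sqrt{2\pi}\sigma)^d}\int_XK_\sigma(x,x')f(x')\,dV(x').$$

**Definition 1** For $0<s\le1$, the space $\mathrm{Lip}(s)$ consists of the functions $f\in C(X)$ with
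$$\|f\|_{\mathrm{Lip}(s)}:=\|f\|_{C(X)}+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{d_X(x,x')^s}<\infty .$$

The main theorem is [16, Theorem 1]. We prove it in Section 3.

**Theorem 1** *There is a constant $C_X$, depending only on $X$, such that for all $0<s\le1$ and $f\in\mathrm{Lip}(s)$,*
$$\|I_\sigma(f)-f\|_{C(X)}\le C_X\|f\|_{\mathrm{Lip}(s)}\,\sigma^s\qquad\forall\sigma>0.\tag{1}$$

The proof in [16] builds on [3, 6]. It constructs normal coordinates at every point, controls them uniformly by means of convex neighborhoods and parallel transport, and compares geodesic with Euclidean distance. It then truncates the integral and estimates five error terms. Normal coordinates also underlie the later results of [10, 14, 15], which reach higher orders of smoothness than we consider.

The shortest earlier route that we know writes $X$ as a graph over each of its tangent planes; see [5] and [1, Section 2.2]. It still needs a family of charts controlled uniformly in the base point, two tail estimates and an expansion of the exponential. Bickel and Li [4] linearize a general chart at one fixed point, again after truncating the kernel.

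Here finitely many fixed charts suffice. The steps just listed are replaced by one inclusion of sets, (9) below, and one integration. The ingredients are classical. The averaging identity is the layer-cake formula [11, Theorem 1.13]. Passing from balls to Gaussians is familiar in geometric measure theory [9], and gives an upper bound for Gaussian integrals in [10]. Volumes of small Euclidean balls in a submanifold were estimated in [8] and [12, Lemma 5.3]. Our contribution is the resulting proof, which assumes none of these results.

We turn to regression. Let $\rho$ be a probability measure on $Z=X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space [2] of $K_\sigma$ on $X$, with norm $\|\cdot\|_\sigma$. Given an independent sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ from $\rho$ and $\lambda>0$, the estimator is a measurable choice of
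$$f_{\mathbf z,\lambda}=\arg\min_{\sigma>0}\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_\sigma^2\Big\}.\tag{2}$$

**Theorem 2** *Assume $M^2:=\int_Zy^2d\rho<\infty$ and $f_\rho\in\mathrm{Lip}(s)$ with $0<s\le1$. If $1/m\le\eta\le1$ and $\lambda=\eta^{(s+d)/(8s+4d)}$, then*
$$\mathbb E\,\|f_{\mathbf z,\lambda}-f_\rho\|^2_{L^2_{\rho_X}}\le C\,\eta^{s/(8s+4d)},\tag{3}$$
*where $C$ is independent of $m$ and $\eta$.*

The choice $\eta=(\log^2m)/m$ with $m\ge3$ gives [16, Theorem 2], and $\eta=1/m$ removes the logarithm. The statement in [16] has no explicit condition on $y$, but its proof quotes a sample error bound from [18] that requires $y$ to be bounded. Our weaker condition cannot be dropped (Remark 2). Faster rates are known for related estimators [7, 15]; our concern is the proof, given in Section 4.

## 2 Ideas and facts on submanifolds

Write $B(x,r)=\{x'\in X:\|x-x'\|<r\}$. Let $|\cdot|$ denote Lebesgue measure on $\mathbb R^d$, and let $\omega_d$ be the measure of its unit ball.

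### 2.1 Gaussians as averages of balls

The probability measure $d\nu(t)=te^{-t^2/2}dt$ on $(0,\infty)$ gives mass $e^{-c^2/2}$ to $(c,\infty)$. Hence
$$K_\sigma(x,x')=\int_0^\infty\mathbf 1\{\|x-x'\|<\sigma t\}\,d\nu(t).\tag{4}$$
The same identity holds on $\mathbb R^d$. Integrating it there over $x'$ gives
$$(\sqrt{2\pi}\sigma)^d=\int_0^\infty\omega_d(\sigma t)^d\,d\nu(t).\tag{5}$$
So it suffices to understand integrals over balls. A small ball lies entirely in one chart, which is why no truncation will be needed.

### 2.2 Graph coordinates

Fix $p\in X$ and translate it to the origin. After a permutation of the coordinates, $X$ is near $p$ the graph of a smooth function of the first $d$ coordinates. Thus for some $\delta>0$ there is a map $\phi(u)=(u,h(u))$, smooth in a neighborhood of $U=\{u\in\mathbb R^d:\|u\|\le2\delta\}$, with
$$B(p,2\delta)\subseteq\phi(U)\subseteq X.$$
By the definition of $V$, in this chart $dV=J(u)\,du$, where $J=\sqrt{\det(D\phi^TD\phi)}$ is smooth and positive.

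Since $U$ is compact and convex, there is an $L\ge1$ such that for all $a,u\in U$,
$$\|\phi(u)-\phi(a)-D\phi(a)(u-a)\|\le L\|u-a\|^2,\tag{6}$$
$$\Big|\frac{J(u)}{J(a)}-1\Big|\le L\|u-a\|,\qquad d_X(\phi(u),\phi(a))\le L\|u-a\|.\tag{7}$$
The first two bounds are Taylor's formula. The last holds because $d_X(\phi(u),\phi(a))$ is at most the length of the image of the segment $[a,u]$.

## 3 Approximation by ball averages and by Gaussians

**Proposition 1** *There is a constant $C_0$, depending only on $X$, such that whenever $0<s\le1$ and $\|f\|_{\mathrm{Lip}(s)}\le1$,*
$$\Big|\int_{B(x,r)}f\,dV-\omega_dr^df(x)\Big|\le C_0\,r^{d+s}\qquad\forall x\in X,\ r>0.\tag{8}$$

*Proof* Take a chart as in Section 2.2. Let $x=\phi(a)\in B(p,\delta)$ and $0<r\le\min\{\delta,1/L\}$. Put $A=D\phi(a)$ and
$$\Omega=\{u\in U:\|\phi(u)-x\|<r\},\qquad E_t=\{u\in\mathbb R^d:\|A(u-a)\|<t\}.$$
Then $B(x,r)=\phi(\Omega)$. For $t\ge0$, the ellipsoid $E_t$ has measure $\omega_dt^d/\sqrt{\det(A^TA)}=\omega_dt^d/J(a)$.

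Both $\phi(u)-x$ and $A(u-a)$ have $u-a$ as their first $d$ coordinates. So $\Omega$ and $E_r$ lie in the ball $\{\|u-a\|<r\}\subseteq U$. On that ball the two vectors differ by at most $Lr^2$, by (6). Therefore
$$E_{r-Lr^2}\subseteq\Omega\subseteq E_{r+Lr^2}.\tag{9}$$
It follows that $J(a)|\Omega|=\omega_dr^d(1+O(r))$, where implied constants depend only on $d$ and $L$. By (7) and $r\le1$, we have $f(\phi(u))J(u)/J(a)=f(x)+O(r^s)$ on $\Omega$. Hence
$$\int_{B(x,r)}f\,dV=\int_\Omega f(\phi(u))J(u)\,du=J(a)|\Omega|\big(f(x)+O(r^s)\big)=\omega_dr^df(x)+O(r^{d+s}).$$

Finitely many of the sets $B(p,\delta)$ cover $X$. This proves (8) for all $x\in X$ and all $r\le r_0$, where $r_0\in(0,1]$ depends only on $X$. For $r>r_0$, the left side of (8) is at most $V(X)+\omega_dr^d\le(V(X)+\omega_d)\,r_0^{-d-1}r^{d+s}$. □

*Proof of Theorem 1* We may assume $\|f\|_{\mathrm{Lip}(s)}=1$. By (4), (5) and Fubini's theorem,
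$$I_\sigma(f)(x)-f(x)=\frac1{(\sqrt{2\pi}\sigma)^d}\int_0^\infty\Big\{\int_{B(x,\sigma t)}f\,dV-\omega_d(\sigma t)^df(x)\Big\}\,d\nu(t).$$
By (8), its absolute value is at most $C_0(2\pi)^{-d/2}\sigma^s\int_0^\infty t^{d+s}d\nu(t)$. The last integral is at most $\int_0^\infty(1+t^{d+1})\,d\nu(t)<\infty$. □

**Remark 1** The proof also works when $X$ is only of class $C^{1,s}$. The right side of (6) becomes $L\|u-a\|^{1+s}$, and the first bound in (7) becomes $L\|u-a\|^s$. One takes $r\le\delta$ with $Lr^s\le1$ and replaces $Lr^2$ by $Lr^{1+s}$ in (9).

## 4 Learning rates for Gaussians with flexible variances

Define the risk and the empirical risk by
$$\mathcal E(f)=\int_Z(f(x)-y)^2d\rho,\qquad\mathcal E^{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2_{L^2_{\rho_X}}$. As in [16, 18], we separate a sample error from the regularization error
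$$\mathcal D(\lambda)=\inf_{\sigma>0}\inf_{g\in\mathcal H_\sigma}\big\{\mathcal E(g)-\mathcal E(f_\rho)+\lambda\|g\|_\sigma^2\big\}.$$
The next bound and its deduction from Theorem 1 are those of [16, Theorem 3].

**Proposition 2** *If $f_\rho\in\mathrm{Lip}(s)$, then $\mathcal D(\lambda)\le\big(C_X^2+V(X)^2\big)\|f_\rho\|^2_{\mathrm{Lip}(s)}\lambda^{s/(s+d)}$ for all $\lambda>0$.*

*Proof* Take $g=I_\sigma(f_\rho)$. Since $\|K_\sigma(x,\cdot)\|_\sigma=1$, we have $g\in\mathcal H_\sigma$ and $\|g\|_\sigma\le\sigma^{-d}V(X)\|f_\rho\|_{C(X)}$. Theorem 1 gives
$$\mathcal D(\lambda)\le\big(C_X^2\sigma^{2s}+\lambda V(X)^2\sigma^{-2d}\big)\|f_\rho\|^2_{\mathrm{Lip}(s)}.$$
Choose $\sigma=\lambda^{1/(2s+2d)}$. □

For the sample error we use the following seminorm on finite signed measures on $X$, studied in [13]:
$$N(\mu)=\sup_{\sigma>0}\Big\|\int_XK_\sigma(x,\cdot)\,d\mu(x)\Big\|_\sigma=\sup_{\sigma>0}\Big(\iint K_\sigma\,d\mu\,d\mu\Big)^{1/2}.$$
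By continuity the supremum may be restricted to rational $\sigma$, which settles measurability below. For every $\sigma>0$ and $f\in\mathcal H_\sigma$,
$$\Big|\int f\,d\mu\Big|\le\|f\|_\sigma N(\mu),\qquad\Big|\int f^2d\mu\Big|\le\|f\|_\sigma^2N(\mu).\tag{10}$$
The first bound follows from the reproducing property and the Cauchy–Schwarz inequality. For the second, $\int f^2d\mu$ is the inner product of $f\otimes f$ with $\int K_\sigma(x,\cdot)\otimes K_\sigma(x,\cdot)\,d\mu(x)$. The latter has squared norm $\iint K_\sigma^2\,d\mu\,d\mu$, which is at most $N(\mu)^2$ because $K_\sigma^2=K_{\sigma/\sqrt2}$.

For $w\in L^2(\rho)$, define a random signed measure $\mu_w$ on $X$ by
$$\int_Xf\,d\mu_w=\frac1m\sum_{i=1}^mw(z_i)f(x_i)-\int_Zw(z)f(x)\,d\rho(z).$$
The following lemma is derived from (4) in the Appendix.

**Lemma 1** *For every $w\in L^2(\rho)$, we have $\mathbb E\,N(\mu_w)^2\le12\,m^{-1/2}\int_Zw^2d\rho$.*

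**Proposition 3** *If $M<\infty$ and $0<\lambda\le1$, then*
$$\mathbb E\,\|f_{\mathbf z,\lambda}-f_\rho\|^2_{L^2_{\rho_X}}\le\mathcal D(\lambda)+\frac{13M^2}{\lambda m^{1/4}}.\tag{11}$$

*Proof* Write $f=f_{\mathbf z,\lambda}$, let $\sigma$ be the parameter selected in (2), and put $Q=\frac1m\sum_iy_i^2$. Comparing $f$ in (2) with any fixed competitor and taking expectations gives $\mathbb E\,\mathcal E^{\mathbf z}(f)\le\mathcal E(f_\rho)+\mathcal D(\lambda)$. Comparing it with $0$ gives $\lambda\|f\|_\sigma^2\le Q$.

Now expand the squares and apply (10) to $\mu_w$ with $w=1$ and $w=y$:
$$\mathcal E(f)-\mathcal E^{\mathbf z}(f)=-\int f^2d\mu_1+2\int f\,d\mu_y+(M^2-Q)\le\frac Q\lambda N(\mu_1)+2\sqrt{\frac Q\lambda}\,N(\mu_y)+(M^2-Q).$$
The last term has mean zero. By the Cauchy–Schwarz inequality and Lemma 1, the middle term has mean at most $2\sqrt{12}\,M^2\lambda^{-1/2}m^{-1/4}$.

For the first term, replace $x_1$ in $\mu_1$ by an independent copy. This changes $N(\mu_1)$ by at most $2/m$, preserves its law, and makes it independent of $y_1$. So by symmetry and Lemma 1,
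$$\mathbb E[QN(\mu_1)]=\mathbb E[y_1^2N(\mu_1)]\le M^2\big(\sqrt{12}\,m^{-1/4}+2/m\big).$$
Since $\lambda\le1$ and $3\sqrt{12}+2<13$, we obtain (11). □

*Proof of Theorem 2* For the given $\lambda$, we have $\lambda^{s/(s+d)}=\eta^{s/(8s+4d)}$ and $\lambda^{-1}m^{-1/4}\le\lambda^{-1}\eta^{1/4}=\eta^{s/(8s+4d)}$. Propositions 2 and 3 now give (3). □

**Remark 2** If $\rho_X$ is a point mass at $x_0$, then $f_{\mathbf z,\lambda}(x_0)=\frac1{(1+\lambda)m}\sum_iy_i$. When $y$ is integrable but $M=\infty$, the left side of (3) is therefore infinite.

**Remark 3** Like [16], we have written (2) as a minimum. If the infimum over $\sigma$ is not attained, take a rational $\sigma$ within $1/m$ of the optimal value, and the minimizer in that $\mathcal H_\sigma$. The same proof gives (11) with $1/m$ added, and (3) is unchanged.

## Appendix

We prove Lemma 1. The reduction to a quadratic form in random signs is known [13, 17, 18]. Ying and Campbell [17] bound such forms by entropy integrals, which give a better power of $m$. For Theorem 2 it is enough to sort the pairwise distances and use a crude substitute for the Rademacher–Menshov maximal inequality.

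*Proof of Lemma 1* Put $w_i=w(z_i)$ and $W=\sum_iw_i^2$. Let $\{\tilde z_i\}$ be an independent copy of the sample, put $\tilde w_i=w(\tilde z_i)$, and let $\epsilon_i$ be independent uniform signs. Jensen's inequality, symmetry and the triangle inequality give
$$\mathbb E\,N(\mu_w)^2\le\frac1{m^2}\,\mathbb E\,N\Big(\sum_i\epsilon_i(w_i\delta_{x_i}-\tilde w_i\delta_{\tilde x_i})\Big)^2\le\frac4{m^2}\,\mathbb E\sup_{\sigma>0}\sum_{i,j}\epsilon_i\epsilon_jw_iw_jK_\sigma(x_i,x_j).\tag{12}$$

Fix $\mathbf z$ and list the pairs $i<j$ in nondecreasing order of $\|x_i-x_j\|$. Let $\xi_l=\epsilon_i\epsilon_jw_iw_j$ for the $l$-th pair, and let $S_k=\xi_1+\dots+\xi_k$, with $S_0=0$. The pairs with $\|x_i-x_j\|<\sigma t$ form an initial segment of the list. So by (4), the supremum in (12) is at most $W+2\max_k|S_k|$.

The products $\epsilon_i\epsilon_j$ with $i<j$ are orthonormal, so $\mathbb E_\epsilon|S_k|\le(\sum_{i<j}w_i^2w_j^2)^{1/2}\le W$. The numbers $|\xi_l|$ do not depend on the signs, and their sum is at most $mW/2$. Since $S_k^2=\sum_{l\le k}\xi_l(S_l+S_{l-1})$, we get
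$$\mathbb E_\epsilon\max_kS_k^2\le\sum_l|\xi_l|\;\mathbb E_\epsilon\big(|S_l|+|S_{l-1}|\big)\le mW^2.$$
Thus the right side of (12) is at most $4m^{-2}(1+2\sqrt m)\,\mathbb EW\le12\,m^{-1/2}\int_Zw^2d\rho$. □
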